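\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{booktabs}
\usepackage[colorlinks,linktocpage=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\mathbb{R}_+}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Opt}{\mathrm{OPT}}
\newcommand{\Alg}{\mathrm{Alg}}
\newcommand{\up}[1]{^{(#1)}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Simpler Analysis of Posterior Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Posterior matching is the online rule that follows the conditional
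expectation of the offline optimum. Kesselheim, Molinaro, Patton, and Singla
proved that it is optimal or nearly optimal for fractional set cover, resource
allocation, load balancing, and several related problems. Their central theorem
is a maximal inequality for vector martingales under Lov\'asz extension, Orlicz,
and symmetric norms. It has a separate proof for each class, with constants $1$,
$2$, and $O(\log m)$ respectively.

\medskip
\noindent We prove the inequality for all three classes by one short argument,
which combines optional stopping with Chebyshev's correlation inequality and
gives the optimal constant $1$ in each case. We also derive the ratio $1-1/e$
for concave DR-submodular allocation from a linear recurrence, without gradients,
duality, or an imported auxiliary function. Together these arguments recover all
the main guarantees of that paper, and they save a factor of $\log m$ for
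symmetric norms.
\end{abstract}

\setcounter{tocdepth}{1}
{\footnotesize\tableofcontents}
\newpage

\section{Introduction}

An online algorithm must commit to its decisions before it has seen the whole
input. By the minimax theorem, a worst-case guarantee follows if the same
guarantee can be achieved in expectation under every known distribution of
inputs. Kesselheim, Molinaro, Patton, and Singla~\cite{KMPS26} showed that one
rule achieves this for many fractional problems. If $X^*$ is the offline optimum
and $\cF_t$ is the input seen by time $t$, their \emph{posterior matching} rule
tracks the martingale $X\up t=\E[X^*\mid\cF_t]$.

In a covering problem, purchases cannot be undone, so the rule pays for the
running maximum of each coordinate of this martingale. This leads them to the
following notion.

\begin{definition}[\cite{KMPS26}]
A monotone norm on $\Rp^m$ is \emph{$C$-good} if, whenever $(X\up t)_{t=0}^T$ is
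a martingale in $[0,1]^m$ and $B$ is a constant with $\|X\up T\|\le B$ almost
surely, the vector $M$ with $M_i=\max_t X\up t_i$ satisfies
\[
 \E\|(M-\e\one)^+\|\le C\,B\ln(1/\e)\qquad\text{for all }\e\in(0,1].
\]
\end{definition}

Their central theorem \cite[Theorem~1.2 and Lemma~2.8]{KMPS26} gives $C=1$ for
Lov\'asz extension norms, $C=2$ for weighted Orlicz norms, and $C=2(\log m+1)$
for symmetric norms. The first bound is proved by telescoping along hitting
times, and the second by estimates on the inverse of the Orlicz function. The
third relies on an approximation theorem of Patton, Russo, and
Singla~\cite{PRS23}. Their general result on resource allocation relies on
another outside theorem, due to Patton~\cite{Pat26}.

\begin{quote}
\emph{Can posterior matching be analyzed from first principles, with one argument
for all three classes of norms?}
\end{quote}

We show that it can. We begin with symmetric norms, where the gain is largest.

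\subsection{An Illustrative Example: Symmetric Norms}\label{sec:example}

Let $\|\cdot\|$ be monotone and symmetric, that is, invariant under permutations
of the coordinates. Fix $\delta>0$ and let $S=\{i:M_i\ge\delta\}$. We will show
that $\E\|\one_S\|\le B/\delta$. Integrating this over $\delta\in[\e,1]$ gives
$1$-goodness.

For $U\subseteq[m]$, put $h(U)=|U|/\|\one_U\|$, with $h(\emptyset)=0$. If we set
a vector $x\ge0$ to zero outside $U$ and then average over the permutations of
$U$, its norm does not increase. The result is $\one_U$ times the mean of $x$ on
$U$, so
\begin{equation}\label{eq:average}
 \sum_{i\in U}x_i\le h(U)\,\|x\|.
\end{equation}
Taking $x=\one_{U'}$ for $U'\subseteq U$ gives $h(U')\le h(U)$. Thus $h(S)$ and
$\|\one_S\|$ are both nondecreasing functions of $|S|$, and so they are
nonnegatively correlated. Their product is $|S|$. Moreover, once a coordinate
reaches $\delta$, its expected final value is at least $\delta$. Hence
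\[
 \delta\cdot\E h(S)\cdot\E\|\one_S\|
 ~\le~\delta\cdot\E|S|
 ~\le~\E\sum_{i\in S}X\up T_i
 ~\le~B\cdot\E h(S),
\]
and it remains to cancel $\E h(S)$. Section~\ref{sec:norms} handles the other two
classes by putting weights on the elements of $S$ in this same line.

\subsection{Our Contributions and Technical Overview}

Our main contribution is a short proof of the following theorem, which contains
\cite[Theorem~1.2]{KMPS26}. The norms are defined in Section~\ref{sec:norms}.

\begin{theorem}\label{thm:main}
Every monotone symmetric norm, every weighted Orlicz norm, and every Lov\'asz
extension norm is $1$-good.
\end{theorem}

No norm is $C$-good with $C<1$: take the constant martingale $e_1$ and let
$\e\to1$.

\subsubsection{Framework and Applications}

We use the model of~\cite{KMPS26}. The input is drawn from a known, finitely
supported prior with arbitrary correlations. Inputs are padded with empty rounds
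to a common length $T$, so that $X\up T=X^*$. For norm objectives we bound
$\E[\Alg]$ in terms of a constant $B$ with $\Opt\le B$ on every input. The
\emph{bounded-$\Opt$ assumption} of~\cite{KMPS26} adds that $B\le2\Opt$, which
turns such a bound into a competitive ratio.

\begin{theorem}\label{thm:apps}
Under every such prior, posterior matching achieves the ratios in the last column
of Table~\ref{tab:apps}. Consequently, there are fractional online algorithms
with these ratios on every input. For the rows marked $\dagger$, the latter
algorithms need no assumption on $\Opt$ and lose a further factor of $2$.
\end{theorem}

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Problem}&\textbf{Section}&\textbf{Ratio in \cite{KMPS26}}&\textbf{Ratio here}\\
\midrule
Weighted set cover&\ref{sec:weighted}&$2\ln(2f)$&$2\ln(2f)$\\
Set cover, $C$-good norm$^\dagger$&\ref{sec:norms}&$4C\ln(2f)$&$4C\ln(2f)$\\
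\quad Orlicz or Lov\'asz extension$^\dagger$&&$O(\log f)$&$4\ln(2f)$\\
\quad symmetric$^\dagger$&&$O(\log m\log f)$&$4\ln(2f)$\\
Concave DR-submodular allocation&\ref{sec:alloc}&$1-1/e$&$1-1/e$\\
Load balancing, $C$-good dual norm$^\dagger$&\ref{sec:load}&$2(C\ln m+1)$&$2(C\ln m+1)$\\
\quad symmetric$^\dagger$&&$O(\log^2m)$&$2(\ln m+1)$\\
Weighted paging&\ref{sec:paging}&$2\ln(2k)$&$2\ln(2k)$\\
Reduced MTS on a star&\ref{sec:mts}&$2\ln(2n)$&$2\ln(2n)$\\
Ski-rental&\ref{sec:ski}&$e/(e-1)$&$e/(e-1)$\\
\bottomrule
\end{tabular}
\caption{Competitive ratios. There are $m$ sets or machines, each element lies in
at most $f$ sets, the cache has size $k$, and the star has $n$ states. Rows marked
$\dagger$ use the bounded-$\Opt$ assumption in both papers.}
\label{tab:apps}
\end{table}

Sections~\ref{sec:cover}--\ref{sec:state} prove the bounds under a prior, and
Appendix~\ref{sec:minimax} transfers them to the worst case.

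\subsubsection{What Becomes Simpler}

\paragraph{The running maximum.}
One chain of inequalities replaces the three proofs in
\cite[Appendix~C.1]{KMPS26}. All that depends on the norm is a choice of weights
and a deterministic check of a few lines. No approximation of norms is needed.

\paragraph{The diagonal process.}
For allocation, \cite{KMPS26} treat matching by an exponential supermartingale
and concave returns by an integral representation. For general objectives they
use Fenchel conjugates and Patton's theorem that a certain integral transform of
the objective is ``balanced.'' We prove the general case directly. Adding
$\eta X^*$ to the algorithm's allocation raises its expected value by a factor of
at most $1+\eta$, and concavity turns this into a recurrence whose solution is
$1-(1+1/n)^{-n}$. No differentiability assumption is needed.

\paragraph{State-based problems.}
One counting argument proves feasibility for set cover, paging, and metrical task
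systems (MTS), so all three follow from one theorem. It replaces the
superadditive function that \cite{KMPS26} adapt from~\cite{BCLLM18}.

\subsection{Scope and Limitations}

The algorithms and the framework are those of~\cite{KMPS26}, and the worst-case
conclusions remain existence results. We use none of their lemmas without proof.
Their reductions from set cover and load balancing to $C$-goodness are already
short, and we include them without claiming to improve them. We do not revisit
their side results on integral load balancing (their Appendix~B) or on ratios
above $1-1/e$ (their Remark~3.13). As they do, we quote the reductions
of~\cite{BBN12} to pass from fractional paging and reduced MTS to the original
problems.

\subsection{Further Related Work}

Online set cover goes back to~\cite{AAABN03}, and the ratio $1-1/e$ for
allocation to \cite{KVV90,MSVV07,DJ12}, with the concave DR-submodular case due
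to~\cite{Pat26}. Online problems with symmetric norms were studied
in~\cite{KMS23,KMS24}.

Chen, Im, and Sirri~\cite{CIS26} recently gave an explicit
$20\ln(2m)$-competitive algorithm for the harder \emph{integral} load balancing
problem under any symmetric norm. They report that the authors of~\cite{KMPS26}
independently obtained an $O(\log m)$ bound. The order of our load balancing
bound is therefore not new. The algorithm of~\cite{CIS26} is greedy for a
potential defined by a differential equation. We have not found the
$1$-goodness of symmetric norms, or the resulting set cover bound, in the
literature, but we have not seen the independent work just mentioned.

Several of our ingredients are borrowed. The reduction to level sets and the
ordering of coordinates by hitting time come from~\cite{KMPS26}; our Lov\'asz case
is their argument, shortened by using the greedy vector of Edmonds~\cite{Edm70}.
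Inequality~\eqref{eq:average} and the monotonicity of $h$ are classical facts
about rearrangement-invariant norms \cite[Chapter~2]{BS88}, and the latter is also
used in~\cite{CIS26}. The step we add is the correlation inequality. In
Section~\ref{sec:alloc}, the idea of looking at dilations of the objective is
from~\cite{Pat26}, Lemma~\ref{lem:step} is a finite-difference form of
\cite[Lemma~3.12]{KMPS26}, and the recurrence is of the kind used for the greedy
algorithm in~\cite{NWF78}.

\section{Online Set Cover}\label{sec:cover}

We allow integer demands, because this will give paging with no further work.

\begin{definition}[Online covering with parameter $f$]
The algorithm maintains $x\in[0,1]^m$, initially zero, and may only increase its
coordinates. In round $t$ it receives, and must satisfy, a constraint
\[
 \sum_{i\in J_t}x_i\ge r_t,\qquad
 \text{where $r_t$ is an integer and }r_t\le|J_t|\le r_t+f-1.
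\]
It pays a weighted sum or a monotone norm of the final vector $x$.
\end{definition}

Fractional set cover is the case $r_t=1$, where $J_t$ lists the at most $f$ sets
containing the $t$-th element.

\textbf{Capped posterior matching.}
Let $\rho(u)=\min\{1,(2u-1/f)^+\}$. In round $t$, the algorithm sets
$x_i\leftarrow\max\{x_i,\rho(X\up t_i)\}$ for every $i\in J_t$. It may apply the
same update to any other coordinates; this freedom covers all the variants
in~\cite{KMPS26}. The final vector satisfies
\begin{equation}\label{eq:cost}
 x\le2\Big(M-\frac1{2f}\one\Big)^+.
\end{equation}
The $t$-th constraint is known at time $t$ and holds for $X^*$, so it holds for
$X\up t$. The next lemma therefore shows that the algorithm is feasible.

\begin{lemma}\label{lem:feasible}
Let $r$ be an integer, $f\ge1$, and $|J|\le r+f-1$. If $u\in[0,1]^J$ has
$\sum_iu_i\ge r$, then $\sum_i\rho(u_i)\ge r$.
\end{lemma}

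\begin{proof}
Suppose that exactly $s$ coordinates have $\rho(u_i)=1$. We may assume that
$q:=r-s\ge1$. There are at most $q+f-1\le qf$ other coordinates, and their values
$u_i$ sum to at least $q$. Each has $\rho(u_i)\ge2u_i-1/f$, so together they
contribute at least $2q-q=q$.
\end{proof}

\subsection{Warm-up: Weighted Objectives}\label{sec:weighted}

We need only one fact about martingales. Let $(X\up t)$ be any martingale in
$[0,1]^m$ and fix $\delta>0$. Let $S=S_\delta=\{i:M_i\ge\delta\}$, and let
$\tau_i$ be the first time at which $X\up t_i\ge\delta$ (infinite if $i\notin S$).
Call a bounded random variable $a_i\ge0$ an \emph{online weight} for $i$ if it
vanishes when $i\notin S$ and is known at time $\tau_i$. The latter means that
$a_i\one_{\{\tau_i=t\}}$ is $\cF_t$-measurable for each $t$. For such a weight,
\begin{equation}\label{eq:stop}
 \E\big[a_iX\up T_i\big]
 =\sum_{t=0}^T\E\big[a_i\one_{\{\tau_i=t\}}X\up t_i\big]
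 \ge\delta\,\E[a_i].
\end{equation}
We pass from level sets to the maximum by the identity
\begin{equation}\label{eq:layers}
 (M-\e\one)^+=\int_\e^1\one_{S_\delta}\dd\delta.
\end{equation}

\begin{theorem}\label{thm:weighted}
For the objective $\sum_ic_ix_i$ with $c\ge0$, capped posterior matching has
$\E[\Alg]\le2\ln(2f)\,\E[\Opt]$.
\end{theorem}

\begin{proof}
With $a_i=\one_{\{i\in S\}}$, inequality~\eqref{eq:stop} is Doob's bound
$\Pr[i\in S_\delta]\le\E[X^*_i]/\delta$. By \eqref{eq:cost}
and~\eqref{eq:layers}, $\E[x_i]\le2\ln(2f)\,\E[X^*_i]$ for every $i$.
\end{proof}

\subsection{Extension to General Norms}\label{sec:norms}

For a general norm, \eqref{eq:cost} and the definition of goodness with
$\e=1/(2f)$ immediately give the following.

\begin{theorem}\label{thm:cover}
If the objective is a $C$-good norm and $\Opt\le B$ always, then capped posterior
matching has $\E[\Alg]\le2C\ln(2f)\,B$.
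\end{theorem}

It remains to prove Theorem~\ref{thm:main}. We first recall the other two classes
of norms.

\begin{definition}
Let $w_1,\dots,w_m>0$, and let $\Psi:\Rp\to\Rp$ be convex and not identically
zero, with $\Psi(0)=0$. The \emph{weighted Orlicz norm} is
$\|x\|=\inf\{\lambda>0:\sum_iw_i\Psi(x_i/\lambda)\le1\}$.

Let $g:2^{[m]}\to\Rp$ be monotone and submodular, and zero exactly at $\emptyset$.
The \emph{Lov\'asz extension norm} is
$\|x\|=\int_0^\infty g(\{i:x_i\ge\lambda\})\dd\lambda$.
\end{definition}

Two random variables $Y,Z$ are \emph{comonotone} if $(Y-Y')(Z-Z')\ge0$ for any two
outcomes $(Y,Z)$ and $(Y',Z')$. For bounded variables, taking the expectation over
two independent outcomes gives Chebyshev's inequality
$\E[Y]\,\E[Z]\le\E[YZ]$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:layers} and the triangle inequality, it suffices to fix $\delta>0$
and show that $\E\|\one_S\|\le B/\delta$. We may assume that
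$\Pr[S\ne\emptyset]>0$. Below we choose online weights $a=(a_1,\dots,a_m)$ and a
bounded random variable $h\ge0$, positive when $S\ne\emptyset$, such that
\begin{enumerate}
\item[(i)] $\ip ax\le h\|x\|$ for all $x\in\Rp^m$, with equality at $x=\one_S$;
\item[(ii)] $h$ and $\|\one_S\|$ are comonotone.
\end{enumerate}
Given these,
\[
 \delta\,\E[h]\;\E\|\one_S\|
 ~\overset{\text{(ii)}}{\le}~\delta\,\E\big[h\|\one_S\|\big]
 ~\overset{\text{(i)}}{=}~\delta\,\E\sum_ia_i
 ~\overset{\eqref{eq:stop}}{\le}~\E\ip a{X\up T}
 ~\overset{\text{(i)}}{\le}~B\,\E[h],
\]
and we finish by dividing by $\delta\,\E[h]>0$.

\emph{Symmetric norms.} Take $a=\one_S$ and $h=h(S)$. Both properties were checked
in Section~\ref{sec:example}.

\emph{Weighted Orlicz norms.} Take $a_i=w_i$ for $i\in S$ and $h=w(S)/\lambda$,
where $\lambda=\|\one_S\|$ (and $h=0$ if $S=\emptyset$). Let
$\bar x=\ip ax/w(S)$ be the weighted mean of $x$ on $S$. Jensen's inequality for
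$\Psi$ gives $\|\bar x\one_S\|\le\|x\|$, which is (i). Since $\Psi$ is
continuous, $w(S)\Psi(1/\lambda)=1$, so $1/h=\lambda\Psi(1/\lambda)$. As
$\Psi(z)/z$ is nondecreasing, $h$ is a nondecreasing function of $\lambda$, which
gives (ii).

\emph{Lov\'asz extension norms.} Order $S$ by the times $\tau_i$, breaking ties by
index. The set $P_i$ of predecessors of $i\in S$ is known at time $\tau_i$. Take
$a_i=g(P_i\cup\{i\})-g(P_i)$ and $h=1$, so (ii) is trivial. For $i\in U\cap S$,
replacing $P_i$ by $P_i\cap U$ can only increase $a_i$, by submodularity. The
resulting sum telescopes, so $\sum_{i\in U}a_i\le g(U\cap S)\le g(U)$ for every
$U\subseteq[m]$, with equality at $U=S$. Integrating over the level sets $U$ of
$x$ gives (i).
\end{proof}

\section{Online Matching and Resource Allocation}\label{sec:alloc}

Here $T$ items arrive online, and each must be divided on arrival among $m$
agents: the algorithm chooses $x_{it}\ge0$ with $\sum_ix_{it}\le1$. Its value is
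$W(x)$, where the function $W$ is part of the random input.

\begin{definition}\label{def:admissible}
A random function $W:\Rp^{mT}\to\Rp$ is \emph{admissible} if
\begin{enumerate}
\item it is continuous, monotone, and concave;
\item it is DR-submodular: $W(y+z)-W(y)\le W(x+z)-W(x)$ for $0\le x\le y$ and
$z\ge0$;
\item for each $t$, its restriction to vectors supported on the first $t$ items
is $\cF_t$-measurable.
\end{enumerate}
\end{definition}

This includes the objectives of \cite[Theorem~3.9]{KMPS26}.\footnote{There, $W$ is
monotone and concave and has a coordinatewise nonincreasing upward gradient. Such a
function is continuous, because $(1-\e)W(y)\le W(x)\le W(y+\e\one)$ for $x$ near
$y$. Condition~2 follows by integrating the gradient in the direction $z$.}
It also includes matching with concave returns, where
$W(x)=\sum_iV_i(\sum_tb_{it}x_{it})$ for known monotone concave $V_i\ge0$ and
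weights $b_{it}\ge0$ revealed at time $t$. Bipartite matching is the case
$V_i(y)=\min\{1,y\}$ and $b_{it}\in\{0,1\}$. Continuity is used only in
Appendix~\ref{sec:minimax}.

\textbf{Posterior matching.}
Write $X^*=\sum_tX^*_t$, where $X^*_t\in\Rp^{mT}$ is supported on the coordinates
of item $t$. The algorithm allocates item $t$ according to
$D_t=\E[X^*_t\mid\cF_t]$, which is an average of feasible allocations and hence
feasible. Put $D_{\le t}=D_1+\dots+D_t$ and $D=D_{\le T}$.

\begin{theorem}\label{thm:alloc}
For every admissible $W$, we have $\E W(D)\ge(1-1/e)\,\E W(X^*)$.
\end{theorem}

The proof rests on the following lemma. It does not require $X^*$ to be optimal
for $W$, so we may rescale $W$ while keeping $X^*$ and $D$ fixed.

\begin{lemma}\label{lem:step}
For every admissible $W$ and $\eta>0$, we have
$\E W(D+\eta X^*)\le(1+\eta)\,\E W(D)$.
\end{lemma}

We first deduce the theorem.

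\begin{proof}[Proof of Theorem~\ref{thm:alloc}]
Fix an integer $n\ge1$. Let $H_0=0$ and $H_k=k\,\E W(nD/k)$ for $1\le k\le n$.
Then
\[
 \Big(1+\frac1n\Big)H_k
 ~\ge~k\,\E W\Big(\frac{nD+X^*}k\Big)
 ~\ge~H_{k-1}+\E W(X^*).
\]
The first inequality is Lemma~\ref{lem:step} for the admissible function
$x\mapsto W(nx/k)$ and $\eta=1/n$. The second is monotonicity if $k=1$. If
$k\ge2$, it is concavity, since
$\frac{nD+X^*}k=\frac{k-1}k\cdot\frac{nD}{k-1}+\frac1k\cdot X^*$. Unrolling the
recurrence gives
\[
 \E W(D)=\frac{H_n}n
 \ge\frac1n\sum_{j=1}^n\Big(1+\frac1n\Big)^{-j}\,\E W(X^*)
 =\Big(1-\Big(1+\frac1n\Big)^{-n}\Big)\,\E W(X^*).
\]
Now let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Add the vectors $\eta X^*_t$ to $D$ one at a time. Each is added at a point that
dominates $D_{\le t}$, so
\begin{align*}
 \E\big[W(D+\eta X^*)-W(D)\big]
 &\le\sum_t\E\big[W(D_{\le t}+\eta X^*_t)-W(D_{\le t})\big]
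   &&\text{by DR-submodularity,}\\
 &\le\sum_t\E\big[W(D_{\le t}+\eta D_t)-W(D_{\le t})\big]
   &&\text{by Jensen, given $\cF_t$,}\\
 &\le\eta\sum_t\E\big[W(D_{\le t})-W(D_{\le t-1})\big]
   &&\text{by concavity along $D_t$.}
\end{align*}
Jensen's inequality applies because $D_{\le t}$ and the restriction of $W$ to the
first $t$ items are $\cF_t$-measurable. The last sum equals
$\E[W(D)-W(0)]\le\E W(D)$.
\end{proof}

\section{Online Load Balancing}\label{sec:load}

Job $t$ arrives with processing times $p_{t1},\dots,p_{tm}\ge0$, and the algorithm
splits it into fractions $x_{ti}\ge0$ with $\sum_ix_{ti}=1$. The cost is a
monotone norm of the load vector $L$, where $L_i=\sum_tp_{ti}x_{ti}$. Posterior
matching takes $x_{ti}=\E[X^*_{ti}\mid\cF_t]$. The dual norm is
$\|z\|^*=\max\{\ip xz:x\ge0,\ \|x\|\le1\}$. The following reduction and its proof
are from \cite[Theorem~4.3]{KMPS26}.

\begin{theorem}\label{thm:load}
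Suppose that $\|e_i\|=1$ for all $i$, that $\|\cdot\|^*$ is $C$-good, and that
$\Opt\le B$ always. Then posterior matching has $\E\|L\|\le(C\ln m+1)B$.
\end{theorem}

\begin{proof}
In each outcome choose $V\ge0$ with $\|V\|^*\le1$ and $\ip VL=\|L\|$. Then
$V_i\le\|e_i\|=1$, so $V\up t=\E[V\mid\cF_t]$ is a martingale in $[0,1]^m$. Let
$N$ be its coordinatewise maximum, and let $L^{\Opt}$ be the optimal load vector.
Conditioning the $t$-th terms of both sums below on $\cF_t$ gives
\[
 \E\|L\|=\sum_{t,i}\E\big[V_i\,p_{ti}x_{ti}\big]
 =\sum_{t,i}\E\big[V\up t_i\,p_{ti}X^*_{ti}\big]
 \le\E\ip N{L^{\Opt}}\le B\,\E\|N\|^*.
\]
Every $x\ge0$ has $x_i\le\|x\|$, so $\|\one/m\|^*\le1$. Hence
$\E\|N\|^*\le\E\|(N-\one/m)^+\|^*+1\le C\ln m+1$.
\end{proof}

A symmetric norm can be scaled so that $\|e_i\|=1$ for all $i$, and its dual is
symmetric. Theorem~\ref{thm:main} therefore gives the following, which contains
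all three cases of \cite[Corollary~4.4]{KMPS26}.

\begin{corollary}
Under the bounded-$\Opt$ assumption, posterior matching is
$2(\ln m+1)$-competitive for every monotone symmetric norm. This includes
makespan, maxima of scaled Top-$k$ norms, and Orlicz norms.\footnote{A weighted
Orlicz norm with $\|e_i\|=1$ for all $i$ has $w_i=1/\Psi(1)$ for all $i$, so it is
symmetric as well.}
\end{corollary}

\section{Weighted Paging, MTS on Star Metrics, and Ski-Rental}\label{sec:state}

In the covering formulations of Bansal, Buchbinder, and Naor~\cite{BBN12}, the
first two problems are special cases of Theorem~\ref{thm:weighted}. A finitely
supported prior involves only finitely many of the variables below.

\subsection{Weighted Paging}\label{sec:paging}

A cache of size $k$ holds fractions of pages and must contain all of the page
$p_t$ requested at time $t$. Evicting page $i$ costs $w_i$ per unit. Let
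$x_{i,j}$, of weight $w_i$, be the amount of page $i$ evicted between its $j$-th
request and the next. Let $R_t$ be the set of pages requested up to time $t$, and
let $j(i,t)$ count the requests to $i$ up to time $t$. The constraint at time $t$
is
\[
 \sum_{i\in R_t\setminus\{p_t\}}x_{i,j(i,t)}\ge|R_t|-k.
\]
Any paging solution gives a solution of this program of no greater cost: let
$x_{i,j}$ be the largest missing fraction of page $i$ in that interval.
Conversely, given an online solution $x$, hold all of $p_t$ and a fraction
$1-x_{i,j(i,t)}$ of every other page in $R_t$. This fits in the cache, and the
evictions cost at most $\sum_{i,j}w_ix_{i,j}$.

The constraint has $r_t=|R_t|-k$ and $|J_t|=|R_t|-1=r_t+k-1$. So
Theorem~\ref{thm:weighted} applies with $f=k$.

\begin{corollary}
Capped posterior matching is $2\ln(2k)$-competitive for fractional weighted
paging.
\end{corollary}

A fractional weighted paging algorithm can be converted online into a randomized
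integral one with a constant-factor loss~\cite{BBN12}, which gives the ratio
$O(\log k)$ for the integral problem.

\subsection{Metrical Task Systems on Star Metrics}\label{sec:mts}

An agent moves among $n$ states, paying $d_i+d_j$ to move from $i$ to $j$, where
$d_i>0$. It also pays the service cost of its current state. Let the cost of each
request accrue over a unit of time. For each state $i$, cut time into
\emph{phases} in which the service cost of $i$ totals $d_i$. The \emph{reduced
problem} has a nondecreasing variable of weight $d_i$ for each phase of $i$. At
every moment, the $n$ variables of the current phases must sum to at least
$1$.\footnote{We charge the last, unfinished phase of each state to both the
algorithm and the optimum, whereas \cite{KMPS26} leave it free. If it is free, the
optimum can be zero while the online cost is positive, so an additive constant is
unavoidable. The two conventions differ by at most $\sum_id_i$ in the cost of any
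solution.}

Take as rounds the finitely many moments at which a request or a phase begins in
some input of the prior. The reduced problem is then weighted set cover with
$f=n$.

\begin{corollary}
Capped posterior matching is $2\ln(2n)$-competitive for the reduced problem.
\end{corollary}

By \cite[Lemmas~6.1 and~6.2]{BBN12}, a $c$-competitive algorithm for the reduced
problem yields a $4c$-competitive algorithm for MTS on the star, up to an additive
constant independent of the requests. This gives the ratio $8\ln(2n)$.

\subsection{Ski-Rental}\label{sec:ski}

Scale time and cost so that renting costs $1$ per unit of time and buying costs
$1$. Let $T$ be the random length of the season, and put $R(t)=\Pr[T\ge t]$ and
$p=R(1)$. Then $\E[\Opt]=\E\min\{T,1\}=\int_0^1R(t)\dd t$. An algorithm that has
bought by time $t$ with probability $x(t)$ pays $x(T)+\int_0^T(1-x(t))\dd t$.

If $p=0$, renting throughout is optimal, so assume that $p>0$. Posterior matching
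with threshold $s\in[0,1]$ takes $x(t)=0$ on $[0,s]$, $x(t)=p/R(t)$ on $(s,1]$,
and $x(t)=1$ afterwards.

\begin{theorem}
For some $s\in[0,1]$, this algorithm has $\E[\Alg]\le\frac e{e-1}\E[\Opt]$.
\end{theorem}

\begin{proof}
The expected rent is $\int_0^1R(t)(1-x(t))\dd t=\E[\Opt]-(1-s)p$. For
$u\in(0,1]$, the event $x(T)\ge u$ implies both $T>s$ and $R(T)\le p/u$. Since
$\Pr[R(T)\le v]\le v$ for every $v\ge0$,
\[
 \E[x(T)]\le\int_0^1\min\{R(s),p/u\}\dd u=p+p\ln\frac{R(s)}p.
\]
Adding the two costs and using $\ln y\le y/e$, we get
\[
 \E[\Alg]-\E[\Opt]\le p\ln\frac{e^sR(s)}p\le e^{s-1}R(s).
\]
Under the probability density $e^{1-s}/(e-1)$ on $[0,1]$, the right-hand side has
mean $\E[\Opt]/(e-1)$. It is therefore at most this for some $s$.
\end{proof}

\section*{AI Disclosure}
This paper, including its proofs, was produced by an AI system.

\appendix
\section{From Priors to Worst-Case Inputs}\label{sec:minimax}

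We finish the proof of Theorem~\ref{thm:apps} by the standard minimax and doubling
arguments; compare \cite{Fan53} and \cite[Appendix~A]{KMPS26}. Our problems are
convex, so it is enough to consider deterministic fractional algorithms.

Such an algorithm assigns an action to each input prefix, so it is a point in a
product of copies of $[0,1]$. Feasibility is given by closed linear constraints,
each on finitely many coordinates. By Tychonoff's theorem, the feasible algorithms
form a compact convex set $K$. The cost $c_I(A)$ of algorithm $A$ on input $I$ is
convex and continuous on $K$. (For allocation, use the negative of the value. For
ski-rental, Riemann sums converge uniformly over monotone functions into $[0,1]$.)
Posterior matching defines a point of $K$ once we extend it by arbitrary feasible
actions outside the support of the prior.

\begin{lemma}\label{lem:minimax}
Fix a real number $b_I$ for each input $I$. Suppose that for every finitely
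supported prior some $A\in K$ has $\E[c_I(A)]\le\E[b_I]$. Then some $A\in K$ has
$c_I(A)\le b_I$ for all $I$.
\end{lemma}

\begin{proof}
By compactness, it suffices to treat finitely many inputs $I_1,\dots,I_k$. The set
\[
 Q=\{v\in\R^k:\text{some $A\in K$ has }c_{I_j}(A)-b_{I_j}\le v_j
 \text{ for all }j\}
\]
is nonempty, closed, and convex. If $0\notin Q$, there is a vector $q$ with
$\ip qv>0$ for all $v\in Q$. Since $Q$ is upward closed, $q\ge0$. After
normalization, $q$ is a prior that contradicts the hypothesis.
\end{proof}

Taking $b_I$ to be the appropriate multiple of $\Opt(I)$ settles the unmarked rows
of Table~\ref{tab:apps}.

For the marked rows, Theorems~\ref{thm:cover} and~\ref{thm:load} give
$\E[\Alg]\le\alpha B$, where $2\alpha$ is the ratio in the table. Apply
Lemma~\ref{lem:minimax} to the inputs with $\Opt\le B$, with $b_I=\alpha B$. This
gives an algorithm $A_B$ that pays at most $\alpha B$ on each of them.

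Given an arbitrary input, let block $j$ consist of the arrivals after which the
optimum of the prefix lies in $(2^{j-1},2^j]$. Arrivals that leave this optimum at
zero can be served for free. Block $j$, viewed as an input on its own, has optimum
at most $2^j$, so we serve it with a fresh copy of $A_{2^j}$. For set cover we keep
the coordinatewise maximum of the solutions, and for load balancing the loads add.
If $\ell$ is the last block, the total cost is at most
$\alpha\sum_{j\le\ell}2^j\le4\alpha\,\Opt$. This completes the proof of
Theorem~\ref{thm:apps}.

\end{document}
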